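\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}[Thm]{Definition}
\def\bN{\mathbb N}
\def\bR{\mathbb R}
\def\bA{\mathbb A}
\def\bE{\mathbb E}
\def\cB{\mathcal B}
\def\cG{\mathcal G}
\def\K{{\bf K}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bf The Number of Centers in Relaxed Representer Theorems with Group Lasso Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In vector-valued reproducing kernel Banach spaces with $\ell_{p,1}$-norms, the linear representer theorem requires Lebesgue constants at most $1$. We determine what replaces it for kernels $G\bA$, where $G$ is any bounded real scalar kernel and $\bA$ is injective, when the centers may be placed freely and the coefficient norm may grow by a fixed factor greater than $1$. For $m$ samples and $n$ tasks, the number of centers needed to reproduce the sample values is, in the worst case over kernels and data, of order $m$ for $2\le p\le\infty$ and of order $\min\{mn^{2/p-1},m^{q/2}\}$ for $1<p<2$, where $1/p+1/q=1$. For the group lasso $p=2$ with $n\ge m$ and about $\kappa m$ centers, $\kappa>1$, the best worst-case factor tends to $\sqrt{\kappa/(\kappa-1)}$ as $m\to\infty$. The transition at $p=2$ already occurs for the Gaussian kernel on $[-1,1]^d$, $d\ge2$, with unrestricted $n$. The order is then $m^{q/2}$ if $2<q\le d$, and it is $m^{\min\{2,\max\{1,q/2\}\}}$ if $d=2$, up to a logarithm when $p=4/3$.

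\medskip
\noindent{\bf Keywords:} reproducing kernel Banach spaces, sparse multi-task learning, group lasso, relaxed representer theorems, the Gaussian kernel
\end{abstract}

\section{Introduction}

A kernel method for learning $n$ tasks from $m$ samples $(\x,\y)$ looks for a function $f=\sum_t\K(t,\cdot)c_t$ whose coefficients $c_t$ have one entry for each task. In order that the tasks share a few centers $t$, one solves
\begin{equation}\label{scheme}
\inf_{f}\ L(f(\x),\y)+\lambda\sum_t\|c_t\|_p ,
\end{equation}
where $L$ is a loss function and $\lambda>0$. The choice $p=1$ gives the lasso, and $p=2$ the group lasso \cite{Yuan}. The centers range over the whole input space. A representer theorem is therefore needed to say how many of them have to be used.

Chen, Zhang and Zhang \cite{Chen} constructed the reproducing kernel Banach spaces (RKBSs) in which (\ref{scheme}) is posed, following earlier work on the $\ell^1$-norm \cite{Song,Lin}. They showed that the $m$ sampling points always suffice as centers exactly when the Lebesgue constants of the kernel are at most $1$. Few kernels have this property. They therefore proposed a relaxed theorem, in which the penalty is multiplied by a factor $\beta$. As long as the centers stay at the sampling points, this factor is governed by the Lebesgue constant, which may be arbitrarily large.

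We keep the factor fixed and let the centers move. The question is then whether a number of centers proportional to $m$ suffices for every kernel and any number of tasks. The closest earlier results are the following.
\begin{enumerate}
\item Arguments of Carath\'eodory type give exact minimizers with at most $mn$ centers under compactness assumptions \cite{Boyer}. For $p=2$, in the setting of neural networks, the bound is $\min\{m^2,mn\}$ \cite{Shenouda}, and quadratic growth does occur \cite{Jacot}.
\item Volume sampling selects $N$ vectors in $\bR^m$ with a loss of $N/(N-m+1)$ in the $A$-optimal design criterion \cite{Avron,Nikolov,Derezinski}.
\item The $L^q$-norm on an $m$-dimensional space can be discretized with about $m^{\max\{1,q/2\}}$ points \cite{BLM}, and the same exponent governs the computation of $q$-summing norms \cite{JS}. Logarithmic factors were removed in \cite{BSS} for $q=2$, and recently in \cite{RR,DK,PT} for $q=1$, $1<q<2$ and $2<q<\infty$.
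\end{enumerate}

This paper answers the question for the multi-task kernels $\K=G\bA$ used in \cite{Chen}, with $G$ an arbitrary bounded real kernel. Let $q$ be conjugate to $p$ and fix $\beta>1$. In the worst case, the number of centers needed is of order
\begin{equation}\label{order}
m\quad\text{for }2\le p\le\infty,\qquad\quad
\min\{m\,n^{2/p-1},\ m^{q/2}\}\quad\text{for }1<p<2,
\end{equation}
with constants depending only on $p$ and $\beta$. For $p=1$ and unrestricted $n$ it is at least exponential in $m$. Thus $p=2$ is the smallest exponent for which a representer theorem of linear size holds for all these kernels and all $n$. For $p=2$ and $n\ge m$ we also find the exact asymptotic relation between the factor and the number of centers. Finally, the Gaussian kernel on a square already needs superlinearly many centers for every $p<2$ when $n$ is unrestricted. On a cube of fixed dimension $d\ge q>2$ it attains the worst order $m^{q/2}$.

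Some of the upper bounds are close to known results. The one for $p=2$ is essentially item 2, and the one for $p=\infty$ is deduced from \cite{RR}. The task-independent upper bound $m^{\max\{1,q/2\}}$ can also be derived from item 3 by duality. Our direct proof gives in addition the dependence on $n$, and it needs only $O_p(m/\varepsilon)$ centers for $\beta=1+\varepsilon$ when $2\le p<\infty$, whereas the cited discretizations use of order $m/\varepsilon^2$ points. The other contributions are the matching lower bounds, the exact constant for $p=2$, and the results on the Gaussian kernel. Lower bounds for discretization do not apply directly, since here only one set of sample values has to be reproduced and the coefficients are arbitrary vectors.

Section 2 formulates the problem. The relaxed representer theorem is proved in Section 3 and its optimality in Section 4. Section 5 treats the Gaussian kernel.

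\section{Preliminaries and Notations}

Scalars are real, $p\in[1,\infty]$, $1/p+1/q=1$, and $\bN_k:=\{1,\dots,k\}$. The number of tasks is $n\in\bN\cup\{\infty\}$. We write $\cB_p$ for $(\bR^n,\|\cdot\|_p)$, or for $\ell^p$ if $n=\infty$, and $e_l$ for its unit vectors. The Euclidean norm of a vector is $|\cdot|$. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. The letter $C$ denotes positive constants, which are absolute unless stated otherwise.

\subsection{The relaxation factor}

Let $G:X\times X\to\bR$ be bounded, let $\bA$ be a bounded injective operator from $\cB_p$ to a Banach space, and put $\K=G\bA$. Let $\ell_{p,1}(X)$ consist of the families $\bc=(c_t)_{t\in X}$ in $\cB_p$ with $\|\bc\|_{p,1}:=\sum_t\|c_t\|_p<\infty$, and set
$$
f_\bc:=\sum_{t\in X}\K(t,\cdot)c_t .
$$
The points of $\supp\bc$ are the \emph{centers}. Under assumption (A3) of \cite{Chen}, the map $\bc\mapsto f_\bc$ is injective and $\|\bc\|_{p,1}$ is the RKBS norm of $f_\bc$. Our upper bounds do not need this assumption, and all the kernels in our lower bounds satisfy it.

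For $\x=\{x_1,\dots,x_m\}\subseteq X$ let $V_\x:={\rm span}\{G(\cdot,x_j):j\in\bN_m\}$. As $\bA$ is injective, $f_\bb(\x)=f_\bc(\x)$ if and only if
\begin{equation}\label{moments}
\sum_t h(t)b_t=\sum_t h(t)c_t\quad\text{for all }h\in V_\x .
\end{equation}

\begin{Def}
The \textbf{relaxation factor} $\beta_p(G;m,n,N)\in[0,\infty]$ is the infimum of the numbers $\beta\ge0$ with the following property. For every set $\x$ of at most $m$ points and every $\bc\in\ell_{p,1}(X)$, there is a family $\bb$ with at most $N$ centers such that
$$
f_\bb(\x)=f_\bc(\x)\quad\text{and}\quad\|\bb\|_{p,1}\le\beta\|\bc\|_{p,1}.
$$
Its supremum over all $X$ and all bounded $G$ is denoted by $\beta_p(m,n,N)$.
\end{Def}

If $\beta\ge\beta_p(G;m,n,N)$, then for every such $\x$, every loss $L\ge0$ and every $\lambda>0$,
\begin{equation}\label{relaxed}
\inf_{\#\supp\bb\le N}\big\{L(f_\bb(\x),\y)+\lambda\|\bb\|_{p,1}\big\}
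\le\inf_{\bc}\big\{L(f_\bc(\x),\y)+\lambda\beta\|\bc\|_{p,1}\big\}.
\end{equation}
This is the relaxed representer theorem of \cite[Section 6]{Chen} with free centers. Conversely, if (\ref{relaxed}) always holds then $\beta\ge\beta_p(G;m,n,N)$. To see this, take a loss that vanishes at a given $f_\bc(\x)$ and is a large constant elsewhere.

We record three simple facts. The factor is nondecreasing in $n$, because deleting coordinates preserves (\ref{moments}) and does not increase norms. A one-point set $X$ shows that $\beta_p(m,n,N)\ge1$. Finally, if the matrix $[G(x_i,x_j)]$ is invertible and $n\ge m$, then the choice $c_{x_j}=e_j$ gives sample values of rank $m$, so that at least $m$ centers are needed. For the identity kernel on $m$ points, $m$ centers are needed even when $n=1$.

\subsection{Further preliminaries on random sampling}

The following lemma on volume sampling is known \cite{Derezinski}. We include the short proof.

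\begin{Lem}\label{volume}
Let $\mu$ be a probability measure on a countable set, let $\varphi$ be an $\bR^k$-valued function with $\int\varphi\varphi^Td\mu=I$, and let $M\ge k\ge1$. Draw $(s_1,\dots,s_k)$ with density $\det[\varphi(s_1),\dots,\varphi(s_k)]^2/k!$ with respect to $\mu^k$, and draw $s_{k+1},\dots,s_M$ independently from $\mu$. Then $W:=\sum_{i=1}^M\varphi(s_i)\varphi(s_i)^T$ is almost surely invertible, and
$$
\bE\,W^{-1}\preceq\frac{I}{M-k+1}.
$$
\end{Lem}
\begin{proof}
Expanding the determinants gives $\int\det[\varphi(s_1),\dots,\varphi(s_k)]^2d\mu^k=k!$. By the Cauchy--Binet formula, $\int\det W\,d\mu^M=M!/(M-k)!$, and every nonnegative symmetric function $F$ of the points satisfies
$$
\bE F=\frac{(M-k)!}{M!}\int F\det W\,d\mu^M .
$$
For a unit vector $v$ and invertible $W$, the number $(v^TW^{-1}v)\det W$ is the determinant of the compression of $W$ to $v^\perp$. That determinant is always nonnegative, and its integral is $M!/(M-k+1)!$ by the same formula in dimension $k-1$.
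\end{proof}

For $p<\infty$ put $r:=\min\{p,2\}$ and $\sigma_p:=2\max\{1,p-1\}$. Then
$\|u+v\|_p^r+\|u-v\|_p^r\le2\|u\|_p^r+\sigma_p\|v\|_p^r$. This is Clarkson's inequality for $p\le2$, and is found in \cite{BCL} for $p\ge2$. If $\xi$ is a random vector with mean zero, then $\bE\|u-\xi\|_p^r\ge\|u\|_p^r$ by Jensen's inequality. Hence
\begin{equation}\label{smooth}
\bE\|u+\xi\|_p^r\le\|u\|_p^r+\sigma_p\,\bE\|\xi\|_p^r .
\end{equation}

\section{The Relaxed Representer Theorem}

Maurey's empirical method \cite{Maurey} reproduces the sample values only approximately. We use two independent random samples and let each correct the error of the other. The values are then reproduced exactly. Each correction has mean zero given the sample that carries it, so for $1<p<\infty$ it has no first-order effect on the norm.

\begin{Thm}\label{upper}
Let $m\in\bN$ and $n\in\bN\cup\{\infty\}$.
\begin{enumerate}
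\renewcommand{\labelenumi}{(\roman{enumi})}
\item If $N\ge m$, then $\beta_2(m,n,N)\le\sqrt{N/(N-m+1)}$.
\item If $1\le p<\infty$, $r=\min\{p,2\}$ and $N\ge4m$, then
$$
\beta_p(m,n,N)^r\le1+Cp^2\Big(\sqrt{m/N}\,\min\{n,N\}^{1/r-1/2}\Big)^r .
$$
\item If $0<\varepsilon\le1$ and $N\ge Cm/\varepsilon^2$, then $\beta_\infty(m,n,N)\le1+\varepsilon$.
\end{enumerate}
\end{Thm}
\begin{proof}
Let $\|\bc\|_{p,1}=1$. On $\supp\bc$ put $\mu(t):=\|c_t\|_p$ and $u(t):=c_t/\|c_t\|_p$. Let the entries of $\varphi=(\varphi_1,\dots,\varphi_k)^T$ be an orthonormal basis in $L^2(\mu)$ for the restriction of $V_\x$ to $\supp\bc$. Then $k\le m$. If $k=0$ we take $\bb=0$, so assume $k\ge1$. For a family $\bb$ supported in $\supp\bc$, condition (\ref{moments}) reads
\begin{equation}\label{Y}
\sum_t\varphi(t)b_t^T=Y,\qquad Y:=\int\varphi u^Td\mu .
\end{equation}
If a center is drawn more than once below, we add its coefficients. This does not increase the norm.

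(i) Apply Lemma \ref{volume} with $M=N$ and place $b_i:=Y^TW^{-1}\varphi(s_i)$ at $s_i$. Then (\ref{Y}) holds and $\sum_i\|b_i\|_2^2=\tr(W^{-1}YY^T)$. Bessel's inequality, applied to each coordinate of $u$, gives $\tr(YY^T)\le1$. Therefore
$$
\bE\Big(\sum_i\|b_i\|_2\Big)^2\le N\,\bE\tr(W^{-1}YY^T)\le\frac N{N-m+1},
$$
and some outcome satisfies the required bound.

(ii) Put $M:=\lfloor N/2\rfloor$, $\ell:=M-k$ and $\tau:=\min\{n,N\}^{1/r-1/2}$. Note that $\ell\ge M/2\ge N/6$. Draw $s_1,\dots,s_M$ as in Lemma \ref{volume}. Set $u_i:=0$ for $i\le k$, $u_i:=u(s_i)/\ell$ for $i>k$, and
$$
v_i:=W^{-1}\varphi(s_i),\qquad R:=Y-\sum_{i=1}^M\varphi(s_i)u_i^T .
$$
Then $\bE R=0$, $\sum_i\varphi(s_i)v_i^T=I$, and $\bE\sum_i|v_i|^2=\bE\tr W^{-1}\le m/\ell$. Let primes denote an independent copy of this construction, and define
$$
b_i:=u_i+(R')^Tv_i,\qquad b_i':=u_i'+R^Tv_i' .
$$
We have $\sum_i\varphi(s_i)b_i^T=Y-R+R'$ and $\sum_i\varphi(s'_i)(b'_i)^T=Y-R'+R$. Placing $b_i/2$ at $s_i$ and $b_i'/2$ at $s_i'$ therefore gives a solution $\bb$ of (\ref{Y}) with at most $N$ centers. By symmetry, $\bE\|\bb\|_{p,1}\le\bE\sum_i\|b_i\|_p$.

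For fixed $v\in\bR^k$, the vector $(R')^Tv$ is the average of $\ell$ independent copies of $\bE\xi-\xi$, where $\xi=\langle\varphi(t),v\rangle u(t)$ and $t$ has law $\mu$. Since $\bE\|\xi\|_p^2=|v|^2$, repeated use of (\ref{smooth}) gives
$\bE\|(R')^Tv\|_p^r\le4\sigma_p\ell^{1-r}|v|^r$.
If $p\le2$ and $n<\infty$, we also have $\bE\|(R')^Tv\|_2^2\le|v|^2/\ell$ and $\|\cdot\|_p\le n^{1/p-1/2}\|\cdot\|_2$. Thus in all cases
$$
\bE\|(R')^Tv\|_p^r\le4\sigma_p\big(\tau|v|/\sqrt\ell\big)^r .
$$
We apply (\ref{smooth}) to each $b_i$, conditionally on the unprimed sample. With H\"older's inequality this yields
$$
\bE\sum_i\|b_i\|_p^r\le\ell^{1-r}+4\sigma_p^2\tau^r\ell^{-r/2}\,\bE\sum_i|v_i|^r
\le\ell^{1-r}+4\sigma_p^2\tau^r\ell^{-r/2}M^{1-r/2}(m/\ell)^{r/2}.
$$
Another application of H\"older's inequality gives
$$
\big(\bE\|\bb\|_{p,1}\big)^r\le M^{r-1}\,\bE\sum_i\|b_i\|_p^r\le(M/\ell)^{r-1}+4\sigma_p^2\tau^r(mM/\ell^2)^{r/2}.
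$$
Here $mM/\ell^2\le12m/N$ and $(M/\ell)^{r-1}\le1+6m/N\le1+6\tau^r(m/N)^{r/2}$. This proves (ii).

(iii) Choose a basis $(h_i)$ of $V_\x$ and points $t_j$ with $h_i(t_j)=\delta_{ij}$. For a finite set $F$, the part of $\bc$ outside $F$ may be replaced by the coefficients $\sum_{t\notin F}h_i(t)c_t$ at the points $t_i$. These tend to zero as $F$ exhausts $\supp\bc$. It therefore suffices to treat finitely supported $\bc$.

Reis and Rothvoss \cite[Theorem 1]{RR} proved the following. For a real matrix $B$ with $m+1$ columns and $0<\eta\le1$, there is a nonnegative diagonal matrix $D$ with at most $Cm/\eta^2$ nonzero entries such that $(1-\eta)\|Bv\|_1\le\|DBv\|_1\le(1+\eta)\|Bv\|_1$ for all $v$. Take $\eta=\varepsilon/3$ and the rows $\mu(t)(1,G(t,x_1),\dots,G(t,x_m))$. The weights $w_t:=D_{tt}\mu(t)$ then satisfy $\sum_tw_t\le1+\eta$. For each task $l$,
$$
\Big|\sum_th(t)c_t(l)\Big|\le\sum_t\mu(t)|h(t)|\le\frac1{1-\eta}\sum_tw_t|h(t)|,\qquad h\in V_\x .
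$$
By the Hahn--Banach theorem, the functional on the left equals $\sum_th(t)b_t(l)$ for some numbers with $|b_t(l)|\le w_t/(1-\eta)$. Hence (\ref{moments}) holds, and $\|\bb\|_{\infty,1}\le(1+\eta)/(1-\eta)\le1+\varepsilon$.
\end{proof}

The proof uses only that $V_\x$ is a space of bounded functions of dimension at most $m$. It therefore covers kernels $\sum_{i=1}^JG_i\bA_i$, with $Jm$ in place of $m$. It also covers centers that range over a set other than $X$, such as the neurons of a network. For $p=2$, any $N\ge(1+\frac1{2\varepsilon})m$ gives (\ref{relaxed}) with $\beta=1+\varepsilon$.

\section{Optimality of the Number of Centers}

Our examples have the following form. Let $a_1,\dots,a_M$, $M\ge m$, be independent standard Gaussian vectors in $\bR^m$. On $X=\bN_M$ define
\begin{equation}\label{finitekernel}
G(s,t):=\langle a_s,a_t\rangle+{\bf 1}_{\{s=t>m\}},\qquad\x:=\bN_m .
\end{equation}
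Almost surely $a_1,\dots,a_m$ form a basis. Then $G$ is the Gram matrix of the linearly independent vectors $(a_t,{\bf 1}_{\{t>m\}}e_t)$, so it is strictly positive definite. Moreover, (\ref{moments}) becomes
\begin{equation}\label{matrix}
\sum_ta_tb_t^T=\sum_ta_tc_t^T .
\end{equation}

\subsection{The order for $1\le p\le2$}

The next proof adapts Gluskin's volume method \cite{Gluskin}, with large and small coefficients separated as in \cite{Szarek}. We use Gaussian concentration \cite{Ledoux} and the following form of Urysohn's inequality \cite{Pisier}. If $Q\subseteq\bR^\Delta$ is compact and convex and $\Gamma$ is a standard Gaussian vector, then
\begin{equation}\label{urysohn}
{\rm vol}(Q)\le\Big(\frac C\Delta\,\bE\max_{z\in Q}\langle\Gamma,z\rangle\Big)^\Delta .
\end{equation}

\begin{Thm}\label{lower}
There is an absolute constant $\alpha>0$ such that for $1\le p\le2$, $N\ge m$ and $\nu:=\min\{n,N\}$,
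$$
\beta_p(m,n,N)\ge\frac{\alpha}{\sqrt{\min\{q,\log(e\nu)\}}}\,\sqrt{\frac mN}\ \nu^{1/p-1/2}.
$$
\end{Thm}
\begin{proof}
By monotonicity in $n$ we may assume $n=\nu\le N$. Put $\rho:=n^{1/q}\sqrt{\min\{q,\log(en)\}}$. The asserted bound is $\beta:=\alpha\rho^{-1}\sqrt{mn/N}$, and we may assume $\beta\ge1$.

Since $qn^{2/q}\ge q+2\log n$, we have $\rho^2\ge\log(en)$. A standard Gaussian vector $\gamma\in\bR^n$ satisfies $\bE\|\gamma\|_q\le n^{1/q}\min\{\sqrt q,\sqrt{2\log(2n)}\}\le2\rho$. As $\|\cdot\|_q$ is $1$-Lipschitz for $q\ge2$, concentration gives
\begin{equation}\label{tail}
\bE(\|\gamma\|_q-4\rho)_+\le\int_{2\rho}^\infty e^{-u^2/2}du\le\frac1n .
\end{equation}

Let $k:=\lceil4N/n\rceil$ and $M:=nk\le5N$, and take the kernel (\ref{finitekernel}). From $\beta\ge1$ we get $N\le mn$ and $1\le\log(en)\le\alpha^2m$. For small $\alpha$ it follows that $m$ is large and that $Me^{-m/2}\le1/4$. So with probability at least $3/4$, $|a_t|\le2\sqrt m$ for all $t$.

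Split $X$ into sets $T_1,\dots,T_n$ of size $k$, and put $c_t:=e_l$ for $t\in T_l$. Then $\|\bc\|_{p,1}=M$. Suppose that $\bb$ satisfies (\ref{matrix}), is supported in a set $S$ of $N$ points, and has norm at most $\beta M$. The vectors $z_s:=b_s-c_s$, $s\in S$, satisfy
$$
\sum_{s\in S}\|z_s\|_p\le2\beta M,\qquad
\sum_{s\in S}z_s(l)a_s=v_l:=\sum_{t\in T_l\setminus S}a_t\quad(l\in\bN_n).
$$
The set $J:=\{l:\#(T_l\setminus S)\ge k/2\}$ has at least $n-2N/k\ge n/2$ elements. Let $H\subseteq S$ index the $h:=\lfloor m/2\rfloor$ largest of the norms $\|z_s\|_p$. The remaining norms are at most $2\beta M/h$. If $P$ is the orthogonal projection onto $\{a_s:s\in H\}^\perp$, then
\begin{equation}\label{event}
(Pv_l)_{l\in J}\in2\beta M\,Q,
\end{equation}
where
$$
Q:=\Big\{\sum_{s\in S\setminus H}(Pa_s)w_s^T:\ w_s\in\bR^J,\ \sum_s\|w_s\|_p\le1,\ \max_s\|w_s\|_p\le\frac1h\Big\}.
$$
The set $Q$ lies in $(P\bR^m)^J$, a Euclidean space of dimension $\Delta=(m-h)\#J\ge mn/4$.

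We estimate the probability of (\ref{event}) for a fixed pair $H\subseteq S$. Condition on vectors $(a_s)_{s\in S}$ of length at most $2\sqrt m$. Let $\Gamma$ be standard Gaussian in $(P\bR^m)^J$, and put $\theta:=8\rho\sqrt m$. By H\"older's inequality,
$$
\max_{z\in Q}\langle\Gamma,z\rangle\le\theta+\frac1h\sum_{s\in S\setminus H}\big(\|\Gamma^TPa_s\|_q-\theta\big)_+ .
$$
Each $\Gamma^TPa_s$ is $|Pa_s|$ times a standard Gaussian vector in $\bR^J$. By (\ref{tail}) and $N/h\le3n$, the expectation of the right-hand side is at most $14\rho\sqrt m$.

The vectors $v_l$ are independent of each other and of $(a_s)_{s\in S}$. Hence, in an orthonormal basis of $P\bR^m$, the coordinates of $(Pv_l)_{l\in J}$ are conditionally independent Gaussians of variance at least $k/2$. Their joint density is at most $k^{-\Delta/2}$. By (\ref{urysohn}), the conditional probability of (\ref{event}) is at most
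$$
\Big(\frac{C\beta M\rho\sqrt m}{\Delta\sqrt k}\Big)^\Delta\le\big(C\beta\rho\sqrt{k/m}\big)^\Delta\le(C\alpha)^\Delta .
$$
There are at most $3^M\le3^{5mn}$ pairs $(H,S)$, and $3^{5mn}(C\alpha)^{mn/4}<1/2$ for small $\alpha$. So with positive probability no such $\bb$ exists. The proof is complete.
\end{proof}

\begin{Cor}\label{main}
Let $1<p\le\infty$ and $\beta>1$. For all $m\in\bN$ and $n\in\bN\cup\{\infty\}$, the least $N$ with $\beta_p(m,n,N)\le\beta$ has the order (\ref{order}), with constants depending only on $p$ and $\beta$. For $p=1$ and $n=\infty$ it is at least $\exp(\alpha^2m/\beta^2-1)$.
\end{Cor}
\begin{proof}
At least $m$ centers are always needed, so Theorem \ref{upper} settles the case $p\ge2$. For $1<p<2$,
$$
\sqrt{m/N}\,\min\{n,N\}^{1/p-1/2}=\min\Big\{\big(mn^{2/p-1}/N\big)^{1/2},\ \big(m^{q/2}/N\big)^{1/q}\Big\},
$$
and we combine Theorems \ref{upper}(ii) and \ref{lower}. The last assertion is Theorem \ref{lower} with $\nu=N$.
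\end{proof}

\subsection{The exact constant for the group lasso}

We now show that Theorem \ref{upper}(i) cannot be improved asymptotically.

\begin{Thm}\label{exact}
If $m\to\infty$, $n\ge m$ and $N/m\to\kappa\in(1,\infty)$, then
$$
\beta_2(m,n,N)\to\sqrt{\frac\kappa{\kappa-1}} .
$$
\end{Thm}
\begin{proof}
Only the lower bound is needed, and we may take $n=m$. Constants in this proof may depend on the fixed parameters $\kappa,\ell,\theta$.

Let $A$ be a standard Gaussian $k\times k'$ matrix with columns $A_s$, where $k\to\infty$ and $k/k'$ has a limit in $(0,1)$. Put $B:=(AA^T)^{-1}$. With probability tending to $1$,
\begin{equation}\label{good}
\|B\|=O(1/k),\qquad\tr B=(1+o(1))\frac k{k'-k},\qquad\max_s|BA_s|^2\le(1+o(1))\frac{\tr B}{k'} .
\end{equation}
The first two statements follow from the convergence of the least singular value and the Marchenko--Pastur law \cite{Bai}. For the third, the numbers $|BA_s|^2$ are the diagonal entries of $A^TB^2A$. This matrix has trace $\tr B$, norm $\|B\|$, and an orthogonally invariant distribution. Given its spectrum, each diagonal entry is a $2\|B\|$-Lipschitz function of a uniform unit vector in $\bR^{k'}$, with mean $\tr B/k'$. Concentration on the sphere and a union bound prove the claim.

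Fix an integer $\ell>\kappa$ and a number $\theta\in(0,1)$. Take the kernel (\ref{finitekernel}) with $M=\ell m$, and put $c_t:=(\sum_sa_sa_s^T)^{-1}a_t$. Then $\sum_ta_tc_t^T=I$. By the Cauchy--Schwarz inequality and (\ref{good}), with probability tending to $1$,
\begin{equation}\label{cost}
\|\bc\|_{2,1}^2\le M\tr\Big(\sum_sa_sa_s^T\Big)^{-1}=(1+o(1))\frac{\ell m}{\ell-1}.
\end{equation}

Put $h:=\lfloor\theta m\rfloor$, $k:=m-h$ and $k':=N-h$. Let $\cG$ be a set of $k\times k'$ matrices, of Gaussian measure at least $1/2$, on which (\ref{good}) holds uniformly. Consider sets $H\subseteq S\subseteq X$ of sizes $h$ and $N$. Choose a $k\times m$ matrix $U$, depending only on $(a_s)_{s\in H}$, whose rows are an orthonormal basis of $\{a_s:s\in H\}^\perp$. Then $A^{H,S}:=(Ua_s)_{s\in S\setminus H}$ is a standard Gaussian $k\times k'$ matrix. By the Gaussian isoperimetric inequality, its Frobenius distance from $\cG$ is at least $m^{3/4}$ with probability at most $\exp(-m^{3/2}/2)$. There are at most $3^{\ell m}$ pairs $(H,S)$. For large $m$ we can therefore fix the vectors $a_t$ so that (\ref{cost}) holds and all these distances are less than $m^{3/4}$.

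Now let $\sum_{s\in S}a_sb_s^T=I$ with $\#S=N$, and put $\tau:=\|\bb\|_{2,1}$. Let $H$ index the $h$ largest of the $|b_s|$. Let $Z$ have the rows $(Ub_s)^T$, $s\in S\setminus H$. Then $A^{H,S}Z=UU^T=I$ and $\|Z\|_F^2\le\tau^2/h$. Choose $A\in\cG$ with $\|A^{H,S}-A\|_F\le m^{3/4}$, and let $B=(AA^T)^{-1}$. We obtain
$$
\tr B=\tr(BAZ)+\tr\big(B(A^{H,S}-A)Z\big)
\le\tau\max_s|BA_s|+\|B\|\,m^{3/4}\frac\tau{\sqrt h}.
$$
The last term is $O(\tau m^{-3/4})$, while $\sqrt{\tr B/k'}$ is of order $m^{-1/2}$. By (\ref{good}),
$$
\tau^2\ge(1-o(1))\,k'\tr B=(1-o(1))\frac{(\kappa-\theta)(1-\theta)}{\kappa-1}\,m .
$$
Divide by (\ref{cost}), let $m\to\infty$, and then let $\theta\to0$ and $\ell\to\infty$.
\end{proof}

\section{The Gaussian Kernel}

The kernels of Section 4 change with $m$. We now fix
$$
X=[-1,1]^d,\qquad G(t,x)=\exp(-|t-x|^2/2).
$$
This kernel is strictly positive definite. It satisfies (A3) of \cite{Chen}, by analyticity and the uniqueness theorem for the Fourier transform. We have
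\begin{equation}\label{exponentials}
V_\x=e^{-|t|^2/2}\,{\rm span}\{e^{\langle t,x\rangle}:x\in\x\}.
\end{equation}
Fix $p$ and $\beta>1$, and let $N(m)$ be the least $N$ with $\beta_p(G;m,\infty,N)\le\beta$. In this section $C$ may depend on $d$ and $p$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $\beta$ as well.

\begin{Thm}\label{gauss}
For all $d\ge1$ and $1\le p\le\infty$,
\begin{equation}\label{gaussupper}
m\le N(m)\lesssim m^{\min\{d,\,\max\{1,q/2\}\}} .
\end{equation}
Moreover, the following statements hold.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item Let $d\ge2$ and $2<q\le\infty$. Then $N(m)\gtrsim m^{\min\{2,q/2\}}$ if $q\ne4$, and $N(m)\gtrsim m^2/\log(em)$ if $q=4$.
\item If $2<q\le d$, then $N(m)\asymp m^{q/2}$.
\end{enumerate}
In particular, for $d\ge2$ we have $N(m)\asymp m$ if and only if $p\ge2$.
\end{Thm}

We prepare the proof with two lemmas.

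\subsection{A fixed grid of centers}

The first lemma rests on an estimate of Tur\'an type \cite{Turan}.

\begin{Lem}\label{grid}
For $0<\varepsilon<1/3$ there is a set $S\subseteq[-1,1]$ of $O_\varepsilon(m)$ points such that every function $h(u)=e^{-u^2/2}\sum_{j=1}^mw_je^{\lambda_ju}$ with $\lambda_j\in[-1,1]$ satisfies $\max_S|h|\ge(1-3\varepsilon)\max_{[-1,1]}|h|$.
\end{Lem}
\begin{proof}
We may assume that $m\ge8$, that the $\lambda_j$ are distinct, and that $\max_{[-1,1]}|h|=1$. Put $g(u):=\sum_jw_je^{\lambda_ju}$, $\zeta_j:=e^{\lambda_j/m}$ and $Tg(u):=g(u+1/m)$. For complex $z$ let $F(\zeta):=\exp(mz\log\zeta)$. Newton's interpolation formula, applied to each exponential in $g$, gives
$$
g(z)=\sum_{l=0}^{m-1}F[\zeta_1,\dots,\zeta_{l+1}]\,\Big(\prod_{j=1}^l(T-\zeta_j)g\Big)(0).
$$
We have $|\zeta_j-1|\le1/4$, and $|F(\zeta)|\le e^{m|z|}$ for $|\zeta-1|\le1/2$. By Cauchy's estimates, the divided difference of order $l$ is at most $4^le^{m|z|}$ in modulus. The other factor is at most $(9/4)^l\max_{[0,1]}|g|$. Hence $|g(z)|\le9^me^{m|z|+1/2}$, and $|h(z)|\le C^m$ for $|z|=2$.

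It follows that the Taylor polynomial $P$ of $h$ of some degree $\ell=O_\varepsilon(m)$, independent of $h$, is within $\varepsilon$ of $h$ on $[-1,1]$. Let $k:=\lceil2\ell/\varepsilon\rceil$ and $S:=\{\cos(j\pi/k):0\le j\le k\}$. Bernstein's inequality for $P(\cos\theta)$ gives $\max_S|P|\ge(1-\varepsilon)\max_{[-1,1]}|P|$. Therefore $\max_S|h|\ge(1-\varepsilon)^2-\varepsilon$.
\end{proof}

\subsection{Peak functions}

For the lower bounds we need far more than $m$ functions in $V_\x$ with separate narrow peaks. We cluster the sampling points along curves through the origin, as in the flat limit of kernel interpolation \cite{Driscoll}. An odd polynomial curve sends imaginary parameters to imaginary points. This lets us approximate oscillating exponentials whose frequencies lie on a curve.

Let $\gamma_j(s)=s\theta_j+s^3\eta_j$, $j\in\bN_J$, where $\theta_j,\eta_j\in\bR^d$ have length at most $1$. For a probability measure $\mu$ on $[-1,1]$ put
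\begin{equation}\label{Phi}
\Phi(z):=\frac1J\sum_{j=1}^J\int\cos\langle\gamma_j(s),z\rangle\,d\mu(s),\qquad z\in\bR^d .
\end{equation}

\begin{Lem}\label{peaks}
There is an integer $C_d$, depending only on $d$, with the following property. Let $D,k,n\in\bN$ and let $z_1,\dots,z_n\in[-D,D]^d$ be distinct. Suppose that for every $z\in[-D,D]^d$ there is a set $I(z)\subseteq\bN_n$ of at most $k$ indices such that
$$
\big\|(\Phi(z-z_l))_{l\notin I(z)}\big\|_q\le\delta .
$$
If $m\ge C_dJD$ and $N\le n/(2k)$, then
$$
\beta_p(G;m,n,N)\ge\frac{e^{-d/2}}{4(\delta+ne^{-D})}.
$$
\end{Lem}
\begin{proof}
Fix $j$ and put $\gamma^*(\zeta):=\zeta\theta_j-\zeta^3\eta_j$, so that $\gamma^*(is)=i\gamma_j(s)$. Extend $\langle\cdot,\cdot\rangle$ bilinearly and expand
$$
F(\zeta,t):=\exp\big(D\langle\gamma^*(\zeta),t\rangle\big)=\sum_{l\ge0}P_l(t)\zeta^l .
$$
Cauchy's estimates on $|\zeta|=2$ give $|P_l|\le2^{-l}e^{10\sqrt dD}$ on $X$. For a suitable $C_d$, the terms with $l\ge C_dD$ thus contribute at most $e^{-D}/2$ when $|\zeta|\le1$.

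As $\varepsilon\downarrow0$, the divided difference of $F(\cdot,t)$ at $0,\varepsilon,\dots,l\varepsilon$ tends to $P_l(t)$ uniformly on $X$. For $l<C_dD$ it is a linear combination of the functions $e^{\langle t,x\rangle}$ with
$$
x\in\x_j:=\{D\gamma^*(r\varepsilon):r=0,1,\dots,C_dD-1\}.
$$
For small $\varepsilon$ we have $\x_j\subseteq X$. Taking $\zeta=is$, we find that each function $\exp(iD\langle\gamma_j(s),t\rangle)$, $|s|\le1$, is within $e^{-D}$ on $X$ of a complex combination of these exponentials, with coefficients polynomial in $s$.

Let $\x:=\bigcup_j\x_j$, which has at most $m$ points. Multiply by $\exp(-i\langle\gamma_j(s),z_l\rangle)$, average over $s$ and $j$, and take real parts. By (\ref{exponentials}) we obtain $g_l\in V_\x$ with
$$
\big|e^{|t|^2/2}g_l(t)-\Phi(Dt-z_l)\big|\le e^{-D},\qquad t\in X,\ l\in\bN_n .
$$
Put $t_l:=z_l/D$. Since $\Phi(0)=1$, we have $g_l(t_l)\ge e^{-d/2}/2$.

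Let $\bc$ have the coefficient $e_l$ at $t_l$, so that $\|\bc\|_{p,1}=n$. Suppose that $\bb$ satisfies (\ref{moments}) and has at most $N$ centers. The set $\Lambda:=\bN_n\setminus\bigcup_{t\in\supp\bb}I(Dt)$ has at least $n/2$ elements. The $l$-th coordinate of (\ref{moments}) with $h=g_l$ says that $g_l(t_l)=\sum_tg_l(t)b_t(l)$. Summing over $\Lambda$ and using H\"older's inequality, we get
$$
\frac n4\,e^{-d/2}\le\sum_t\sum_{l\in\Lambda}g_l(t)b_t(l)\le(\delta+ne^{-D})\|\bb\|_{p,1}.
$$
This is the assertion.
\end{proof}

\subsection{Proof of Theorem \ref{gauss}}

\begin{proof}
The bound $N(m)\ge m$ was noted in Section 2. For $p>1$, Corollary \ref{main} gives $N(m)\lesssim m^{\max\{1,q/2\}}$. Choose $\varepsilon$ with $(1-3\varepsilon)^{-d}\le\beta$. Applying Lemma \ref{grid} in one variable after another, we get $\max_X|h|\le\beta\max_{S^d}|h|$ for $h\in V_\x$. By the Hahn--Banach theorem, for each $t\in X$ there are numbers $w_s(t)$ with $\sum_s|w_s(t)|\le\beta$ and $h(t)=\sum_{s\in S^d}w_s(t)h(s)$ on $V_\x$. The coefficients $b_s:=\sum_tw_s(t)c_t$ satisfy (\ref{moments}) and $\|\bb\|_{p,1}\le\beta\|\bc\|_{p,1}$. Hence $N(m)\lesssim m^d$, and (\ref{gaussupper}) follows.

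For the lower bounds we may assume that $m$ is large. Put $\delta:=e^{-d/2}/(8\beta)$. In both constructions below, $D\to\infty$ with $m$ and $n\le D^d$, so that eventually $ne^{-D}<\delta$. Once the hypothesis of Lemma \ref{peaks} is verified, we therefore have $N(m)>n/(2k)$.

(i) Take $J=1$, $\gamma_1(s)=(s,s^3,0,\dots,0)$, $\mu$ uniform on $[1/2,1]$, and $D:=\lfloor m/C_d\rfloor$. Then $\Phi$ depends only on the first two coordinates, and we work in that plane. For $z=(u,v)$ the phase is $\psi(s)=us+vs^3$. If $|u|\ge6|v|$, then $\psi'$ is monotone and $|\psi'|\ge|u|/2$ on $[1/2,1]$. Otherwise $|\psi''|\ge3|v|\ge3|z|/7$. Van der Corput's lemma \cite[Chapter VIII]{Stein}, together with $|\Phi|\le1$, gives
$$
|\Phi(z)|\le C|z|^{-1/2}.
$$
Let the points $z_l$ form the grid $(D/K)\bN_K^2$, so that $n=K^2$. Let $I(z)$ consist of the index of one grid point nearest to $z$, so that $k=1$. Every other grid point satisfies $j\le2K|z-z_l|/D<j+1$ for some $j\in\bN_{6K}$, and each $j$ occurs at most $Cj$ times. Consequently,
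$$
\big\|(\Phi(z-z_l))_{l\notin I(z)}\big\|_q\le C\sqrt{\frac KD}\times
\begin{cases}K^{2/q-1/2},&2<q<4,\\ \log^{1/4}(eK),&q=4,\\ 1,&4<q\le\infty.\end{cases}
$$
This is at most $\delta$ if $K$ is the integer part of a small constant times $D^{q/4}$, $D/\sqrt{\log D}$ or $D$, respectively. Then $N(m)>K^2/2$, which proves (i).

(ii) Here $d\ge3$. Let $\mu$ have a $C^\infty$ density supported in $[1/2,1]$. Then $\phi(u):=\int\cos(su)\,d\mu(s)$ is a Schwartz function. Take $\eta_j=0$, and let the $\theta_j$ be independent and uniform on the unit sphere. Then $\Phi(z)=J^{-1}\sum_j\phi(\langle\theta_j,z\rangle)$. Its mean $\Psi:=\bE\Phi$ is the Fourier transform of a smooth density supported in an annulus, so it is a fixed Schwartz function on $\bR^d$. Put $R:=\Phi-\Psi$.

As $d\ge3$, a coordinate of $\theta_j$ has a bounded density. Hence for every multi-index $\sigma\in\{0,1\}^d$ and $r\in\{2,q\}$,
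$$
\bE\big|\partial_z^\sigma\phi(\langle\theta_j,z\rangle)\big|^r\le\frac C{1+|z|}.
$$
Rosenthal's inequality \cite{Rosenthal} states that $\bE|\sum_{j=1}^J\xi_j|^q\le C\big((J\,\bE\xi_1^2)^{q/2}+J\,\bE|\xi_1|^q\big)$ for independent, identically distributed variables with mean zero. It gives
$$
\bE|\partial^\sigma R(z)|^q\le C\big(J^{-q/2}(1+|z|)^{-q/2}+J^{1-q}(1+|z|)^{-1}\big).
$$
Let $A\ge1$ and $J:=\lceil AD^{2d/q-1}\rceil$. Since $q/2<d$, integration yields
\begin{equation}\label{noise}
\begin{split}
\bE\sum_\sigma\int_{[-3D,3D]^d}|\partial^\sigma R|^q
&\le C\big(J^{-q/2}D^{d-q/2}+J^{1-q}D^{d-1}\big)\\
&\le C\big(A^{-q/2}+A^{1-q}D^{(q-2)(q-d)/q}\big)\le CA^{-q/2}.
\end{split}
\end{equation}
The last step uses $2<q\le d$. Fix directions $\theta_j$ for which the sum in (\ref{noise}) is at most its expectation.

Let the points $z_l$ form the grid $\bN_D^d$, so that $n=D^d$. On a unit cube $Q$ with sides parallel to the axes, the fundamental theorem of calculus in each variable gives $\max_Q|R|^q\le C\sum_\sigma\int_Q|\partial^\sigma R|^q$. For $z\in[-D,D]^d$, the unit cubes centered at the points $z-z_l$ do not overlap and lie in $[-3D,3D]^d$. Therefore
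$$
\big\|(R(z-z_l))_{l\in\bN_n}\big\|_q\le CA^{-1/2}.
$$
Let $I(z):=\{l:|z-z_l|\le A\}$, which has at most $k:=\lceil(2A+1)^d\rceil$ elements. Since $\Psi$ is a Schwartz function, $\|(\Psi(z-z_l))_{l\notin I(z)}\|_q\le C/A$. The hypothesis of Lemma \ref{peaks} thus holds for some $A$ depending only on $d$, $p$ and $\beta$.

Finally, $JD\le2AD^{2d/q}$, so we may take $D:=\lfloor(m/(2AC_d))^{q/(2d)}\rfloor$. Then $N(m)>D^d/(2k)\gtrsim m^{q/2}$. Together with (\ref{gaussupper}), this completes the proof.
\end{proof}

Some questions remain open. Theorem \ref{gauss} leaves a logarithmic gap for $d=2$, $q=4$, and it does not determine the exponent for $3\le d<q$. For general kernels and $p=1$, the bounds in Theorems \ref{upper} and \ref{lower} differ by the square root of a logarithm. The dependence on $\beta$ as $\beta\downarrow1$ has been shown to be optimal only for $p=2$.

{\small
\begin{thebibliography}{99}
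\bibitem{Avron} H. Avron and C. Boutsidis, Faster subset selection for matrices and applications, {\it SIAM J. Matrix Anal. Appl.} {\bf 34} (2013).
\bibitem{Bai} Z. Bai and J. W. Silverstein, {\it Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, {\it Invent. Math.} {\bf 115} (1994).
\bibitem{BSS} J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, {\it SIAM J. Comput.} {\bf 41} (2012).
\bibitem{BLM} J. Bourgain, J. Lindenstrauss and V. Milman, Approximation of zonoids by zonotopes, {\it Acta Math.} {\bf 162} (1989).
\bibitem{Boyer} C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay and P. Weiss, On representer theorems and convex regularization, {\it SIAM J. Optim.} {\bf 29} (2019).
\bibitem{Chen} L. Chen, H. Zhang and J. Zhang, Vector-valued reproducing kernel Banach spaces with group lasso norms, arXiv:1903.00819.
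\bibitem{DK} F. Dai and E. Kosov, Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$, arXiv:2612.02223.
\bibitem{Derezinski} M. Derezi\'nski, M. K. Warmuth and D. Hsu, Unbiased estimators for random design regression, {\it J. Mach. Learn. Res.} {\bf 23} (2022).
\bibitem{Driscoll} T. A. Driscoll and B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, {\it Comput. Math. Appl.} {\bf 43} (2002).
\bibitem{Gluskin} E. D. Gluskin, The diameter of the Minkowski compactum is roughly equal to $n$, {\it Funct. Anal. Appl.} {\bf 15} (1981).
\bibitem{Jacot} A. Jacot, E. Golikov, C. Hongler and F. Gabriel, Feature learning in $L_2$-regularized DNNs: attraction/repulsion and sparsity, {\it Adv. Neural Inf. Process. Syst.} {\bf 35} (2022).
\bibitem{JS} W. B. Johnson and G. Schechtman, Computing $p$-summing norms with few vectors, {\it Israel J. Math.} {\bf 87} (1994).
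\bibitem{Ledoux} M. Ledoux, {\it The Concentration of Measure Phenomenon}, Amer. Math. Soc., 2001.
\bibitem{Lin} R. Lin, G. Song and H. Zhang, Multi-task learning in vector-valued reproducing kernel Banach spaces with the $\ell^1$ norm, arXiv:1901.01036.
\bibitem{Nikolov} A. Nikolov, M. Singh and U. Tantipongpipat, Proportional volume sampling and approximation algorithms for $A$-optimal design, {\it Proc. ACM--SIAM Symposium on Discrete Algorithms}, 2019.
\bibitem{PT} D. M. Pellegrino and E. V. Teixeira, Sharp discretization of $L_p$ norms, arXiv:2611.40087.
\bibitem{Maurey} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, {\it S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{Pisier} G. Pisier, {\it The Volume of Convex Bodies and Banach Space Geometry}, Cambridge Univ. Press, 1989.
\bibitem{RR} V. Reis and T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147.
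\bibitem{Rosenthal} H. P. Rosenthal, On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables, {\it Israel J. Math.} {\bf 8} (1970).
\bibitem{Shenouda} J. Shenouda, R. Parhi, K. Lee and R. D. Nowak, Variation spaces for multi-output neural networks: insights on multi-task learning and network compression, {\it J. Mach. Learn. Res.} {\bf 25} (2024).
\bibitem{Song} G. Song, H. Zhang and F. J. Hickernell, Reproducing kernel Banach spaces with the $\ell^1$ norm, {\it Appl. Comput. Harmon. Anal.} {\bf 34} (2013).
\bibitem{Stein} E. M. Stein, {\it Harmonic Analysis}, Princeton Univ. Press, 1993.
\bibitem{Szarek} S. J. Szarek, Spaces with large distance to $\ell_\infty^n$ and random matrices, {\it Amer. J. Math.} {\bf 112} (1990).
\bibitem{Turan} P. Tur\'an, {\it On a New Method of Analysis and Its Applications}, Wiley, 1984.
\bibitem{Yuan} M. Yuan and Y. Lin, Model selection and estimation in regression with grouped variables, {\it J. R. Stat. Soc. Ser. B} {\bf 68} (2006).
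\end{thebibliography}
}
\end{document}
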